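# How Many Rounds Does a Data Auction Need? Tight Bounds for Deterministic Iterative Auctions

Claude

*Autonomous unpublished manuscript*

***Abstract*—An iterative auction allocates data among $M$ owners, $N$ collectors and $L$ users by announcing prices and collecting bids. We determine how many rounds this takes when the auction is deterministic, the agents are price-takers with Lipschitz convex losses and concave gains, and a bid reports a preferred bundle and its value. Let $d=\max\{M,N\}$ and $k=\min\{M,N\}$. For exclusive data, a new auction comes within $\varepsilon$ of the optimal social welfare in $\min\{kd,\;d^{5/4}k^{1/2}\}$ rounds, up to a factor polylogarithmic in $MNL/\varepsilon$. For $k\ge3$, large $d$ and $\varepsilon\le d^{-5}$, every deterministic auction needs this many rounds, up to a logarithmic factor. At inverse-polynomial accuracy, a market with $M=N$ therefore takes about $M^{7/4}$ rounds, although it has about $M^2$ prices. With one collector and $3\le L\le\sqrt M$ users, non-exclusive data take about $ML$ rounds, whereas about $M$ suffice for exclusive data.**

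***Index Terms*—Cutting planes, data trading, iterative auction, lower bound, round complexity, social welfare.**

## I. Introduction

The designer of a data market knows neither what disclosure costs the owners, nor what collection costs the collectors, nor what the data are worth to the users. Iterative auctions, which go back to Kelly *et al.* [2] and are widely used in networks [3], discover this through repeated bidding. Cao, Chen and Liu [1] built such an auction for the three-tier data market and argued that it converges to the social optimum. They gave no rate, and they singled out the hundreds of rounds seen in their experiments as a practical obstacle. This paper asks how many rounds are unavoidable.

Several lines of work bear on the question. Subgradient auctions have rates polynomial in $1/\varepsilon$ [4]. Cutting-plane methods [5], with the allocation recovered as in Dantzig–Wolfe decomposition [6], depend only logarithmically on $1/\varepsilon$, but spend about one round per price. There are about $MN$ prices, one for each owner–collector pair.

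The closest work is that of Dong *et al.* [7]. They minimize a sum of convex functions of $d_i$ variables each with $\tilde O(\sum_i d_i)$ sequential queries, and show that this total is nearly optimal. They also discuss an interior-point approach costing $\tilde O(\sum_i d_i^{3.5})$ queries. Other lower bounds concern polynomially many simultaneous queries to one function [8], [9], or rounds of communication for indivisible goods [10].

These results leave a gap, because in an auction all agents answer at once, but each answers only once per round. The query lower bound of [7] gives only about $d=\max\{M,N\}$ rounds, while the upper bounds give about $MN$. To our knowledge, neither had been improved at high accuracy. For $M=N$, both turn out to be off by a polynomial factor.

Our contributions are as follows.

1) We give a deterministic auction for exclusive data that needs $\tilde O(\min\{kd,d^{5/4}k^{1/2}\})$ rounds, where $k=\min\{M,N\}$. It requires no smoothness or strict convexity. Its outcome is individually rational and weakly budget balanced up to $\varepsilon$.
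2) We prove a matching lower bound for all deterministic auctions when $k\ge3$, $d$ is large and $\varepsilon\le d^{-5}$. Thus one round per price is optimal, up to logarithms, for $k\le\sqrt d$, and can be beaten beyond that threshold.
3) We extend the auction to non-exclusive data. With one collector, we show that the number of rounds grows linearly in the number of users, up to $\sqrt M$ users.

We count rounds and do not restrict computation. As in [1], agents are price-takers. This is a real assumption, since related double auctions can collapse without it [11].

The auction uses inscribed ellipsoids [5], the epigraph formulation of [7], iterative reweighting [12] and pessimistic estimators [13]. The lower bound uses orthogonal resisting oracles [14], a mask in the spirit of the wall function of [9], and a chain spread over several functions as in [15]. The new ingredients are the separate accounting of deep and shallow cuts, and a "guard" agent that lengthens the chain.

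Section II states the model and the main theorem. Section III designs the auction, and Section IV analyzes it. Section V proves the lower bound. Section VI treats non-exclusive data, and Section VII concludes.

## II. Model

### A. Data Agents and Social Welfare

Owner $m$ releases $x_{mn}$ to collector $n$, who collects $y_{mn}$ of it and sells $z_{nl}$ to user $l$. Every quantity lies in $[0,1]$. The losses $U_m(\mathbf x_m)$ and $V_n(\mathbf y_n)$ are convex, and the gains $W_l(\mathbf z_l)$ are concave. All of these functions are private, nondecreasing, zero at the origin and $1$-Lipschitz in the $\ell_1$ norm. The capacities $C_m\in[0,N]$ are public. The social welfare maximization problem **SWM** of [1] is

$$\text{Maximize}\ \ \sum_l W_l(\mathbf z_l)-\sum_m U_m(\mathbf x_m)-\sum_n V_n(\mathbf y_n)$$

$$\text{s.t.}\quad \sum_n x_{mn}\le C_m,\qquad y_{mn}\le x_{mn},\qquad \sum_l z_{nl}\le\sum_m y_{mn}.$$

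We abbreviate it as maximizing $\sum_j v_j(q_j)$ subject to $\mathbf Aq\le\mathbf b$. Here $q_j$ is the bundle of agent $j$, and $v_j$ is her gain or her negated loss.

### B. Iterative Auctions

In one *round*, the designer sends each agent $j$ a tentative real price vector $p_j$. The agent bids a bundle attaining

$$f_j(p_j)=\max_{q_j}\ \{v_j(q_j)+\langle p_j,q_j\rangle\}$$

and reports its value $v_j(q_j)$. Ties may be broken arbitrarily in each round. The prices may be personalized and may depend on all earlier bids. The bids in [1] reveal the bundle only, so our lower bound covers them as well.

Let $T^*(M,N,L,\varepsilon)$ be the least worst-case number of rounds in which a deterministic auction outputs a feasible allocation whose welfare is within $\varepsilon$ of the optimum. Put

$$\rho(k,d)=\min\{kd,\ d^{5/4}k^{1/2}\}.$$

***Theorem 1:*** Let $d=\max\{M,N\}$ and $k=\min\{M,N\}$.

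(a) For $0<\varepsilon<1/2$, we have $T^*=O\big(\rho(k,d)\log^4(MNL/\varepsilon)\big)$.

(b) If $k\ge3$, $d$ exceeds an absolute constant and $\varepsilon\le d^{-5}$, then $T^*=\Omega\big(\rho(k,d)/\log d\big)$.

Throughout, $|\cdot|$ is the Euclidean norm and $\mathbb B$ is the Euclidean unit ball.

## III. Mechanism Design

### A. The Designer's Problem

A bid at price $p_j$ reveals $f_j(p_j)$ and an affine minorant of $f_j$ that is tight at $p_j$. It therefore answers a separation query for the epigraph of $f_j$. Section IV-B reduces **SWM** to the following search problem. Until then, $k$ and $d$ denote the number and the dimension of its blocks.

There are unknown closed convex sets $K_1,\dots,K_k\subseteq\mathbb R^d$, with product $K$. In each round, one point may be submitted to each block $i$. The block either confirms that the point is in $K_i$ or returns a *cut*, that is, an inequality $\langle a,\cdot\rangle\le b$ that holds on $K_i$ and fails at the point.

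We are given a compact convex set $P\subset\mathbb R^{kd}$ and a point $\bar u^0\in K$ such that $(\bar u^0+u)/2\in K$ for every $u\in P$. All coordinates of $\bar u^0$ and of the points of $P$ lie in $[-\Lambda,\Lambda]$, where $\Lambda\ge1$.

Let $Q_i$ be the polytope defined by the inequalities of the cube $[-2\Lambda,2\Lambda]^d$ and all cuts received from block $i$. For a given $\delta\le1/16$, the task is to reach one of two outcomes.

- **(S)** We know $u\in P$ and $\bar u\in K$ with $\|u-\bar u\|_\infty\le\delta$.
- **(F)** No $u\in P$ satisfies $u_i+\delta\mathbb B\subseteq Q_i$ for all $i$.

The algorithm keeps an *anchor* $\bar u\in K$ and works in *epochs*. Each epoch moves the anchor halfway to an average of $T$ points of $P$. An individual point may lie outside $K_i$. We ensure that each block sees this rarely and only by a bounded amount, so that the average is safe.

### B. Choice of the Center

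For a polytope $Q$, define

$$\ell(u;Q)=\max\{\log\det B:\ B\succ0,\ u+B\mathbb B\subseteq Q\},$$

with value $-\infty$ outside the interior of $Q$. This is a concave, upper semicontinuous function of $u$. Put

$$\ell_i(u_i)=\ell(u_i;Q_i)-d\log\delta,\qquad H=d\log(2\Lambda/\delta).$$

Then $H\ge 3d$, and $\ell_i\le H$ by Hadamard's inequality.

Let $J=\lceil(k/\sqrt d)^{1/2}\rceil$. Let $B_i^1,\dots,B_i^T$ be the matrices of block $i$ at the $T$ accepted steps of the *previous* epoch. Obtain $Q_i^s$ from the current $Q_i$ by relaxing each inequality $\langle a,\cdot\rangle\le b$ to $\langle a,\cdot\rangle\le b+J|B_i^sa|$. Define

$$g_i^s(u_i)=\ell(u_i;Q_i^s)-\log\det(JB_i^s),\qquad G(u)=\frac J{2T}\sum_{s=1}^T\sum_{i=1}^k g_i^s(u_i).$$

If $u_i\in Q_i$, then $u_i+JB_i^s\mathbb B\subseteq Q_i^s$, so $g_i^s(u_i)\ge0$. In the first epoch, set $G=0$.

Given weights $\omega_i\ge1$, the *center* is a maximizer over $P$ of

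$$\Phi(u)=\sum_i\omega_i\,\ell_i(u_i)+G(u).$$

The weights will limit how often any one block is violated. The term $G$ will limit how often some block is violated deeply.

### C. Choice of the Probes

Let $\mathcal N$ be a $\nu$-net of the unit sphere, with $\nu=\delta/(384\Lambda kd^2)$ and $|\mathcal N|\le(3/\nu)^d$. Given a matrix $B$, a sign vector $\xi\in\{\pm1\}^d$ *hits* $a\in\mathcal N$ if $|\langle Ba,\xi\rangle|\ge|Ba|/2$.

Let $n_i(a)$ count the hits on $a$ in block $i$ during the current epoch. The *probe rule* chooses the $\xi$ that minimizes the resulting value of $\sum_{a\in\mathcal N}2^{-n_i(a)}$.

### D. Summary of Algorithm

Set

$$c=\frac1{130},\qquad \eta=\frac1{1+1280J\sqrt d},\qquad m_0=1+\frac{4H}c\log(3k),$$

$$T=\Big\lceil\max\{m_0/\eta,\ 30\log_2|\mathcal N|\}\Big\rceil .$$

**Algorithm 1.** Start with $\bar u=\bar u^0$ and run $\lceil\log_2(2\Lambda/\delta)\rceil$ epochs. At the start of each epoch, set all $\omega_i=1$. Then repeat the following step until $T$ steps have been accepted. Every cut received is added to $Q_i$.

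1. Stop if (F) holds. Otherwise compute the center $u$ and matrices $B_i$ attaining $\ell(u_i;Q_i)$.
2. Submit $\bar u_i+\eta(u_i-\bar u_i)$ to every block $i$. If any block returns a cut, the step is *rejected* and ends here.
3. Otherwise the step is *accepted*. Choose each $\xi_i$ by the probe rule, and submit the two points $u_i\pm B_i\xi_i/(4\sqrt d)$ to block $i$.
4. If either point is cut, *mark* block $i$ and multiply $\omega_i$ by $1+c/(2H)$. If no block is marked, then $u\in K$, so stop with (S).

At the end of the epoch, with accepted centers $u^1,\dots,u^T$, set

$$\bar u\leftarrow\frac12\bar u+\frac1{2T}\sum_{t=1}^Tu^t .$$

## IV. Convergence and Economic Properties of the Mechanism

### A. Convergence Analysis

The first lemma is a version of the progress estimate for inscribed ellipsoids [5] in which the center is prescribed.

***Lemma 1:*** Let $Q'\subseteq Q$ be polytopes with interior points $u'$ and $u$, respectively, and let $B$ attain $\ell(u;Q)$. Then

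$$2\ell\big(\tfrac{u+u'}2;Q\big)\ge\ell(u;Q)+\ell(u';Q').$$

If $\langle a,\cdot\rangle\le\langle a,u\rangle+|Ba|/4$ on $Q'$ for some $a\neq0$, the inequality holds with $c$ added to the right side.

*Proof:* The first claim is concavity. For the second, apply an affine map so that $B=I$ and the optimal matrix for $u'$ is $B'=\operatorname{diag}(b_j)$. Normalize $|a|=1$.

The matrix $(I+B')/2$ is feasible at the midpoint. It gives the surplus $\sum_j\log\frac{(1+b_j)^2}{4b_j}$, which is at least $\log\frac98$ if some $b_j\notin[\frac12,2]$.

Suppose instead that all $b_j\in[\frac12,2]$, and let $v=(u-u')/2$. From $\langle a,u'\rangle+|B'a|\le\langle a,u\rangle+\frac14$ we get $|v|\ge\frac18$. An inequality of $Q$ with normal $e$ has slacks $s\ge|e|$ at $u$ and $s'\ge|B'e|$ at $u'$. Hence

$$\Big(\frac{s+s'}2\Big)^2=ss'+\langle e,v\rangle^2\ge e^{\mathsf T}(B'+vv^{\mathsf T})e .$$

So $(B'+vv^{\mathsf T})^{1/2}$ is feasible at the midpoint. Its surplus is $\log(1+v^{\mathsf T}B'^{-1}v)\ge\log(1+\frac1{128})>c$. ∎

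Write $\Omega=\sum_i\omega_i$ and $\Psi=\max_P\Phi$.

***Lemma 2:*** Whenever a center is computed, $\Omega\le3k$, and $G\le3kd$ on $P\cap\prod_iQ_i$. In each epoch, every block is marked at most $m_0$ times, and at most $1+4kH/c$ steps are accepted.

*Proof:* We use induction on the epochs.

*The bound on $G$.* It is trivial in the first epoch. In a later epoch, fix an accepted step $s$ of the previous one, with center $u^s$, weights $\omega_i$ and second term $G^{\rm old}$.

Take $u\in P\cap\prod_iQ_i$, and let $E_i$ attain $\ell(u_i;Q_i^s)$. Every inequality that was present at step $s$ satisfies $|B_i^sa|\le b-\langle a,u_i^s\rangle$. Therefore

$$\langle a,u_i\rangle+|E_ia|\le b+J\big(b-\langle a,u_i^s\rangle\big).$$

Dividing by $1+J$ shows that the matrices $E_i/(1+J)$ were feasible at step $s$ at the point $v=(u+Ju^s)/(1+J)\in P$. By concavity and nonnegativity, $G^{\rm old}(v)\ge\frac J{1+J}G^{\rm old}(u^s)$. The optimality of $u^s$ now gives

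$$\sum_i\omega_i\,g_i^s(u_i)\le d\log\Big(1+\frac1J\Big)\sum_i\omega_i+\frac{G^{\rm old}(u^s)}{1+J}\le\frac{6kd}J .$$

Since $\omega_i\ge1$ and $g_i^s\ge0$, averaging over $s$ yields $G(u)\le3kd$.

*The bound on $\Omega$.* Consider one step, with center $u$. A cut that marks block $i$ has $b\le\langle a,u_i\rangle+|B_ia|/4$.

Let $u'\in P$ be interior to the new polytopes. Apply Lemma 1 to every term of $\Phi$, and use $\Phi(\frac{u+u'}2)\le\Phi(u)=\Psi$. With the new polytopes and the old weights, the objective at $u'$ is then at most $\Psi-c\sum_{\text{marked}}\omega_i$.

The weights rise in total by $\Delta\Omega=\frac c{2H}\sum_{\text{marked}}\omega_i$. This adds at most $H\Delta\Omega$ to the objective. Hence

$$\Psi^{\rm new}\le\Psi-H\,\Delta\Omega .\tag{1}$$

At the start of the epoch, $\Psi\le kH+3kd\le2kH$. As long as (F) fails, $\Psi\ge0$. So $\Omega\le3k$.

Each mark multiplies a weight by $1+c/(2H)\ge e^{c/(4H)}$. Each accepted step that does not stop raises $\Omega$ by at least $c/(2H)$. Allowing one more for the last step gives both counts. ∎

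***Lemma 3:*** Let $\bar u$ be the anchor produced by a completed epoch with matrices $B_i^1,\dots,B_i^T$. If $\langle a,\cdot\rangle\le b$ holds on $K_i$, then

$$b-\langle a,\bar u_i\rangle\ge\frac{|B_i^ta|}{1280\sqrt d}$$

for at least $T/40$ indices $t$. In particular, $\bar u\in K$.

*Proof:* We first bound the eigenvalues of the matrices $B_i$. The largest is at most $2\Lambda\sqrt d$, because the ellipsoid lies in the cube.

For the smallest, take $u'\in P$ with $u_i'+\delta\mathbb B\subseteq Q_i$ for all $i$, and put $\gamma=1/(6kd)$. The point $(1-\gamma)u+\gamma u'$ admits the matrices $(1-\gamma)B_i+\gamma\delta I$. The optimality of the center $u$ and Lemma 2 give

$$\sum_i\omega_i\log\det(I+\gamma\delta B_i^{-1})\le-d\,\Omega\log(1-\gamma)+\gamma G(u)\le\tfrac32 .$$

So every eigenvalue is at least $\gamma\delta/4=\delta/(24kd)$.

Next we count hits. By the Paley–Zygmund inequality, a uniform sign vector hits a given direction with probability at least $3/16$. The probe rule therefore multiplies $\sum_a2^{-n_i(a)}$ by at most $29/32$ at each accepted step. By the choice of $T$, every $a\in\mathcal N$ is hit at least $T/10$ times. The eigenvalue bounds and the choice of $\nu$ then imply that *every* $a$ satisfies

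$$|\langle B_i^ta,\xi_i^t\rangle|\ge|B_i^ta|/4\tag{2}$$

for at least $T/10$ indices $t$. Since $m_0\le T/20$, there is a set $\mathcal H$ of at least $T/20$ such indices at which block $i$ was not marked.

Let $s(v)=b-\langle a,v\rangle$. Let $s_0$ be its value at the old anchor, so $s_0\ge0$ by induction. At a marked step, acceptance gives $s(u_i^t)\ge-s_0/\eta$. At an unmarked step both probes lie in $K_i$, so $s(u_i^t)\ge|\langle B_i^ta,\xi_i^t\rangle|/(4\sqrt d)$. Using (2),

$$s(\bar u_i)\ge s_0\Big(\frac12-\frac{m_0}{2T\eta}\Big)+\frac1{32T\sqrt d}\sum_{t\in\mathcal H}|B_i^ta| .$$

The first term is nonnegative. The sum is at least $T/40$ times the median of its terms, and at least $T/40$ of its terms are at most the median. ∎

***Theorem 2:*** Algorithm 1 reaches (S) or (F) in $O\big(\rho(k,d)\log^3(kd\Lambda/\delta)\big)$ rounds.

*Proof:* After $e$ epochs, the anchor equals $2^{-e}\bar u^0+(1-2^{-e})u$ for a known $u\in P$. It lies in $K$ by Lemma 3. So completing all epochs gives (S).

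No step of the first epoch is rejected, since $\eta\le1/2$. Suppose block $i$ rejects a later step with the cut $(a,b)$. Then

$$\eta\big(\langle a,u_i\rangle-b\big)\ge(1-\eta)\big(b-\langle a,\bar u_i\rangle\big).$$

By Lemma 3, $b+J|B_i^sa|\le\langle a,u_i\rangle$ for at least $T/40$ indices $s$. For each of them, the second part of Lemma 1 applies to $Q_i^s$. The argument for (1) then shows that $\Psi$ falls by at least $\frac J{2T}\cdot\frac T{40}\,c=cJ/80$. An epoch thus has at most $1+160kH/(cJ)$ rejected steps.

Put $\chi=\log(kd\Lambda/\delta)$, so that $H=O(d\chi)$ and $T=O(Jd^{3/2}\chi^2)$. If $k\le\sqrt d$, Lemma 2 bounds the accepted steps, and an epoch has $O(kd\chi)$ steps. Otherwise it has

$$O\big(Jd^{3/2}\chi^2+kd\chi/J\big)=O\big(d^{5/4}k^{1/2}\chi^2\big)$$

steps. Each step takes at most three rounds, and there are $O(\chi)$ epochs. ∎

### B. From Prices to an Allocation

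*Proof of Theorem 1(a):* Let $\pi$ be a vector of multipliers for $\mathbf Aq\le\mathbf b$, with entries in $[0,L]$. Let $p_j(\pi)=-\mathbf A_j^{\mathsf T}\pi$, where $\mathbf A_j$ consists of the columns of agent $j$. The dual function

$$\mathcal D(\pi)=\langle\mathbf b,\pi\rangle+\sum_jf_j(p_j(\pi))$$

is at least the optimal welfare.

*Blocks.* All users face the same $N$ prices, and they form one block. Each of the $k$ agents on the smaller of the other two sides forms a block. The $d$ agents on the larger side form at most $k$ groups of at most $\lceil d/k\rceil$ members. This gives $k'\le2k+1$ blocks with at most $2d$ prices each, which we pad to equal dimension.

Let $F_i$ be the sum of the $f_j$ in block $i$, and let $K_i$ be its epigraph. Run one initial round. Let $\underline F_i$ be the maximum of the affine minorants of $F_i$ received so far, and define $\underline{\mathcal D}\le\mathcal D$ from these maxima.

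There are $\kappa$ and $\Lambda_0\ge\kappa+1$, both polynomial in $M,N,L$, with the following properties. All $p_j(\pi)$ have coordinates in $[-\Lambda_0,\Lambda_0]$. The $F_i$ and their minorants are $\kappa$-Lipschitz in the maximum norm. They are also bounded by $\Lambda_0$ in absolute value at the prices $p(\pi)$ and on the segments joining these to the origin.

*Bisection.* For a level $t$, let $P$ consist of the points $(p_i(\pi),s_i)_i$ with $|s_i|\le2\Lambda_0$ and $\langle\mathbf b,\pi\rangle+\sum_is_i\le t$. Take $\bar u_i^0=(0,4\Lambda_0)$ and $\Lambda=4\Lambda_0$, and put $\epsilon'=k'(\kappa+1)\delta$.

Outcome (S) yields a $\pi$ with $\mathcal D(\pi)\le t+\epsilon'$. Outcome (F) implies $\min\underline{\mathcal D}\ge t-\epsilon'$. Otherwise a minimizer, with $s_i=\underline F_i+(\kappa+1)\delta$, would contradict (F).

Choose $\delta$ so that $\epsilon'=\varepsilon/4$. Then $O(\log(MNL/\varepsilon))$ bisection steps on $t$ produce a $\pi$ with

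$$\mathcal D(\pi)\le\min\underline{\mathcal D}+\varepsilon .$$

Theorem 2 gives the stated number of rounds.

*Allocation.* By linear programming duality and concavity, the designer can compute convex combinations $\bar q_j$ of the bids such that

$$\sum_jv_j(\bar q_j)-L\,\|(\mathbf A\bar q-\mathbf b)^+\|_1\ge\min\underline{\mathcal D}.$$

Restore feasibility by lowering first the $x_{mn}$, then the $y_{mn}$, then the $z_{nl}$, each only as far as needed. No loss increases, and the users lose at most $\|(\mathbf A\bar q-\mathbf b)^+\|_1$ in total. The resulting feasible allocation $q$ satisfies

$$\sum_jv_j(q_j)\ge\mathcal D(\pi)-\varepsilon .\tag{3}$$

Its welfare is therefore within $\varepsilon$ of the optimum. ∎

### C. Economic Properties

***Proposition 1:*** Settle the allocation $q$ at the prices $p_j=p_j(\pi)$. Then every agent is within $\varepsilon$ of her best payoff at these prices. Her payoff and the designer's income are both at least $-\varepsilon$.

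*Proof:* Inequality (3) can be written as

$$\sum_j\big[f_j(p_j)-v_j(q_j)-\langle p_j,q_j\rangle\big]+\langle\pi,\mathbf b-\mathbf Aq\rangle\le\varepsilon .$$

Every term is nonnegative, so every term is at most $\varepsilon$. The empty bundle shows that $f_j\ge0$. The designer's income is $\langle\pi,\mathbf Aq\rangle\ge\langle\pi,\mathbf b\rangle-\varepsilon\ge-\varepsilon$. ∎

## V. A Matching Lower Bound

The hard market is a chain of $S$ stages. In each stage, one of $J$ workers holds a secret that takes $\Omega(d)$ rounds to extract. Querying that worker is useless until the previous secret is known. Each link of the chain loses about $1/\sqrt d$ of the surplus, which alone would limit the chain to about $\sqrt d$ stages. A guard reduces the loss by a factor of $J$.

### A. The Network

Let $h$ be a large multiple of $4$, and set

$$R=\lceil4\sqrt{\log h}\,\rceil,\qquad\tau=R^2\sqrt{2/h}.$$

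Let $S$ and $J$ be positive integers with

$$SJ\le h/(25R^2),\qquad16\tau S\le J.\tag{4}$$

Put $h_1=24SR^2$ and $h_2=JR^2$.

The agents are *workers* $(s,j)$ for $s\le S$ and $j\le J$, a *guard* and a *sink*. The sink counts as stage $S+1$. Each scalar coordinate in the following table is a *good*.

| Prices | Dimension | Agents sharing them |
|---|---|---|
| $\alpha_s$ | $h_1$ | stages $s$ and $s+1$ |
| $\beta_s$ | $h_2$ | stage $s$ and the guard |
| $\lambda_{sj}$ | $1$ | worker $(s,j)$ and the guard |
| $w_{sj}$ | $h$ | worker $(s,j)$ alone |

Agent $i$ has a convex function $f_i$ of the prices of her goods. In one round, an algorithm queries each $f_i$ at one arbitrary point and receives the value and a subgradient.

For quantity vectors $g_i=(g_{ie})_e$, indexed by the goods $e$ of agent $i$, define

$$c_i(g_i)=\max_{\|p\|_\infty\le h}\{\langle g_i,p\rangle-f_i(p)\},\qquad \mathcal W(g)=-\sum_ic_i(g_i)-h\sum_e\Big|\sum_ig_{ie}\Big| .$$

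Call $g$ *balanced* if $\sum_ig_{ie}=0$ for every good $e$.

***Lemma 4:*** Suppose a deterministic algorithm runs for at most $Sh/4$ rounds and outputs $g$. Then there are $h$-Lipschitz convex functions $f_i$, with valid answers to its queries, such that $\mathcal W(g)\le0$, while $\mathcal W(g^\circ)\ge1/4$ for some balanced $g^\circ$ with $\|g^\circ\|_\infty\le h$.

*Proof:* We answer the queries by a random process and show that it succeeds with positive probability. Pad the run to $S$ *phases* of $h/4$ rounds each.

*Step 1: The secrets.* At the start of phase $s$, draw uniformly a sign vector $\beta_s^*$, an index $j_s\le J$ and, if $s>1$, a sign vector $\alpha_{s-1}^*$. Draw $\alpha_S^*$ only after the output. Worker $(s,j_s)$ is *active* during phase $s$.

In round $t$ of phase $s$, after seeing the queries, draw a uniform unit vector $a_{st}\in\mathbb R^h$ orthogonal to

- $a_{s1},\dots,a_{s,t-1}$, and
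- the $w$-parts of the active worker's first $t$ queries of this phase.

The available subspace has dimension at least $h/2$.

Let $p^*$ be the price vector with parts $\alpha_s^*$, $\beta_s^*$, $\lambda_{sj_s}^*=1$ and $w_{sj_s}^*=-\sum_ta_{st}$. Its parts $\lambda_{sj}^*$ and $w_{sj}^*$ vanish for $j\ne j_s$. Note that $\|p^*\|_\infty\le h$.

Put $\zeta=R^2/h_1$ and $\zeta'=\tau R^2/h_2=\tau/J$. Define the following functions of the prices:

$$\theta_0=1,\qquad\theta_s=\frac{\langle\alpha_s^*,\alpha_s\rangle}{h_1},\qquad\varphi_s=\frac{\langle\beta_s^*,\beta_s\rangle}{h_2}-\lambda_{sj_s},\qquad Y_s=\frac R{h_1}\big(|\alpha_s|-R\big),$$

$$D_{st}=\theta_{s-1}+\tau\varphi_s+\langle a_{st},w_{sj_s}\rangle-\zeta-\zeta',$$

$$Z_s=\theta_{s-1}-\theta_s+\tau\varphi_s-2\zeta-\zeta'\quad(1\le s\le S),$$

$$Z_0=-\tau\sum_s\varphi_s-S\zeta'-\tau\Big(\frac{2S}J+R^2\Big),\qquad Z_{S+1}=\theta_S-\zeta .$$

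The function $Z_s$ *belongs* to worker $(s,j_s)$, $Z_0$ to the guard, and $Z_{S+1}$ to the sink. Their sum is constant. By (4), and since $\tau R^2\le1/8$ for large $h$,

$$\sum_{s=0}^{S+1}Z_s=1-(2S+1)\zeta-\frac{4\tau S}J-\tau R^2\ge\frac12 .\tag{5}$$

*Step 2: The answers.* Each query is answered from a convex function, and we record the supporting affine function returned as a *tangent* of that agent. During round $t$ of phase $s$, the functions are as follows.

- A worker of a later stage uses $h\operatorname{dist}(\cdot,X)$. The set $X$ requires that her two $\alpha$-parts and her $\beta$-part have norm at most $R$, that $0\le\lambda\le1$, and that $|w|\le R\lambda$. The sink uses $h\operatorname{dist}(\cdot,R\mathbb B)$.
- The active worker uses the maximum of $0$, her earlier tangents, $Y_s$ and $D_{s1},\dots,D_{st}$.
- Any other worker uses the maximum of $0$, her earlier tangents and, if $Z_{s'}$ belongs to her, $Z_{s'}/2$.
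- The guard uses $h\operatorname{dist}(\cdot,X')$, with $X'$ defined next.

Let $\Sigma_s$ be the set of the guard's price vectors that agree with $p^*$ on the stages up to $s$ and, for each $s'>s$, have $|\beta_{s'}|\le R$ and $(\lambda_{s'j})_j$ in the probability simplex. Let $C$ be the convex hull of $\Sigma_s$ and the projections computed at the guard's earlier queries. Then $X'$ is the part of $C$ on which all her earlier tangents are nonpositive. By induction, $X'$ contains all those earlier projections. So each of the guard's tangents is nonpositive at each of her projections.

Finally, let $f_i$ be the maximum of $0$, all tangents of agent $i$ and, if some $Z_s$ belongs to her, $Z_s/2$. All these affine pieces are $h$-Lipschitz.

*Step 3: Concentration.* Each of the following inequalities fails with probability at most $2e^{-R^2/2}\le2h^{-8}$.

1. If $y$ is determined before a sign vector $\sigma$ is drawn, then $|\langle\sigma,y\rangle|\le R|y|$.
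2. If $y$ is determined before phase $s$, then $|\langle a_{st},y\rangle|\le R\sqrt{2/h}\,|y|$, and likewise $|\langle w_{sj_s}^*,y\rangle|\le R|y|$.
3. If a point of $\Sigma_s$ is determined during phase $s$, then $\sum_{s'>s}\lambda_{s'j_{s'}}\le2S/J+R^2$.

The first is Hoeffding's inequality. The second follows by iterating the conditional bound $\mathbb E\,e^{\langle a_{st},y\rangle}\le e^{|y|^2/h}$. The third follows from $\mathbb E\,e^{\lambda_{s'j_{s'}}}\le e^{(e-1)/J}$. Below we use $O(h^4)$ such inequalities, so with positive probability they all hold.

*Step 4: We have $f_i(p_i^*)=0$ for every agent except the sink.* Since $\theta_s(p^*)=1$ and $\varphi_s(p^*)=0$, all $D_{st}$ and $Z_0,\dots,Z_S$ are nonpositive at $p^*$. So are the tangents of $Y_s$, because $\alpha_s^*$ is drawn after phase $s$.

Consider a tangent of a worker's distance function, with normal $n$. The support function of $X$ at $n$ is

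$$R\big(|n_\alpha|+|n_{\alpha'}|+|n_\beta|\big)+\max\{0,\ n_\lambda+R|n_w|\}.$$

By inequalities 1 and 2, this is at least $\langle n,p^*\rangle$, whether or not the worker later becomes active. So the tangent is nonpositive at $p^*$.

Now let $\psi$ be a tangent of the guard, and let $\vartheta>0$. The polyhedron on which her earlier tangents are nonpositive and $\psi\ge\vartheta$ is disjoint from the compact set $C$. Hence some halfspace, determined by the past, contains $C\supseteq\Sigma_s$ and misses this polyhedron. By inequality 1, that halfspace contains $p^*$ except with probability $2Se^{-R^2/2}$.

Let $\vartheta\downarrow0$. Except with that same probability, $\psi(p^*)\le0$ whenever all earlier tangents are nonpositive at $p^*$. Induction covers all the guard's tangents.

*Step 5: The answers are valid for the final $f_i$.* It suffices to show that no piece of $f_i$ exceeds the reported value at any query.

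For an answer given by a distance function, it is enough that every piece be nonpositive at the projection $y$ of the query, because the pieces are $h$-Lipschitz.

For a worker of stage $s$, the tangents of the distance function and of $Y_s$ are nonpositive on $X$. Inequalities 1 and 2 give

$$|\theta_{s-1}(y)|,\ |\theta_s(y)|\le\zeta,\qquad\tau\varphi_s(y)\le\zeta'-\tau\lambda,\qquad\langle a_{st},w\rangle\le\tau\lambda .$$

Hence $D_{st}(y)\le0$ and $Z_s(y)\le0$. The sink is handled in the same way.

For the guard, only $Z_0$ remains to be checked. Her projection in phase $s$ is a convex combination of earlier projections and one point of $\Sigma_s$. At that point $\varphi_{s'}=0$ for $s'\le s$, so inequalities 1 and 3 give $Z_0\le0$. Induction gives $Z_0(y)\le0$.

Consider next the active worker's query in round $t$ of phase $s$. Her earlier tangents and all tangents of $Y_s$ are dominated by construction. By orthogonality, every $D_{st'}$ with $t'\ge t$ takes the same value at this query as $D_{st}$. Inequality 1 gives $-\theta_s-\zeta\le Y_s$ there. Hence $Z_s/2\le(D_{st}+Y_s)/2$, which is at most the reported value.

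All remaining answers were computed from the final $f_i$ itself.

*Step 6: Conclusion.* Step 4 gives $c_i(g_i)\ge\langle g_i,p_i^*\rangle$ for every agent except the sink.

For the sink, the output $g_i$ is fixed before $\alpha_S^*$ is drawn. If $g_i\neq0$, inequality 1 shows that $f_i$ vanishes at $Rg_i/|g_i|$. So $c_i(g_i)\ge R|g_i|\ge\langle g_i,\alpha_S^*\rangle$. If $g_i=0$, use the origin instead.

Summing over the agents and using $\|p^*\|_\infty\le h$ gives $\mathcal W(g)\le0$.

Finally, let $g_i^\circ=\nabla Z_s/2$ if $Z_s$ belongs to agent $i$, and let $g_i^\circ=0$ otherwise. This vector is balanced, because the sum in (5) is constant. We have $c_i(g_i^\circ)\le-Z_s(0)/2$ in the first case and $c_i(0)\le0$ in the second. Thus $\mathcal W(g^\circ)\ge1/4$ by (5). ∎

### B. Embedding the Network in the Data Market

*Proof of Theorem 1(b):* Choose

$$h=4\lfloor d/16\rfloor,\qquad k'=\min\{k-2,\ \lfloor h/(25R^2)\rfloor\},\qquad J=\lceil\sqrt{16\tau k'}\,\rceil,\qquad S=\lfloor k'/J\rfloor .$$

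Then (4) holds, the network has at most $k$ agents, and $Sh=\Omega(\rho(k,d)/\log d)$.

Color the goods with $4h\le d$ colors so that goods of the same color have no agent in common. Use $h$ colors for each of four families: the $\alpha_s$ with $s$ odd, the $\alpha_s$ with $s$ even, the $w_{sj}$, and the guard's goods.

Assume $M\ge N$. In the opposite case, exchange the roles of owners and collectors. Identify the network's agents with collectors and the colors with owners. A good of color $m$ held by agent $n$ corresponds to the quantity $y_{mn}$ through

$$g(y)=h\,(2MNy-1).$$

Let $\varsigma=1/(16MNh^2)$ and $C_m=1$. Up to constants that make them vanish at the origin, define

$$V_n(\mathbf y_n)=\tfrac14\sum_my_{mn}+\varsigma\,c_n\big(g(\mathbf y_n)\big),$$

$$U_m(\mathbf x_m)=\tfrac14\sum_nx_{mn}+\varsigma h\sum_{e\text{ of color }m}\Big|\sum_{n\text{ holding }e}g(x_{mn})\Big|,\qquad W_l(\mathbf z_l)=\tfrac12\sum_nz_{nl}.$$

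Unused owners and collectors have only the linear term. The nonlinear terms are $\frac18$-Lipschitz in $\ell_1$, so these functions satisfy the assumptions of Section II.

By monotonicity, every feasible allocation has welfare at most $\text{const}+\varsigma\,\mathcal W(g(\mathbf Y))$. Equality holds when $\mathbf X=\mathbf Y$ and all collected data are sold. This is feasible for $g^\circ$, with unused quantities set to zero.

It remains to show that one bid of a collector can be simulated by one query. After a known affine change of prices, she maximizes $\langle p,g\rangle-c_n(g)$ over a box containing $[-h,h]$ in each coordinate.

Clip $p$ to $[-h,h]$ coordinatewise to obtain $\bar p$, and query $f_n$ at $\bar p$. On the unclipped coordinates, let $g$ equal the returned subgradient. Where $p>h$, use the upper end of the box, and where $p<-h$, use the lower end. Since $f_n$ is $h$-Lipschitz, $\bar p$ attains the maximum defining $c_n(g)$. So $c_n(g)=\langle g,\bar p\rangle-f_n(\bar p)$ is known, and $\bar p\in\partial c_n(g)$. Moreover, $p-\bar p$ is normal to the box at $g$. Hence $g$ is an optimal bid.

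The normalizing constant of $V_n$ is obtained from one preliminary query at a corner of the price cube. The other agents' functions do not depend on the $f_i$.

An auction with at most $Sh/4-1$ rounds therefore yields an algorithm covered by Lemma 4. On the resulting market it misses the optimal welfare by at least $\varsigma/4\ge1/(4d^4)>\varepsilon$. ∎

## VI. Extension to Non-Exclusive Data Trading

In the non-exclusive market of [1], each user $l$ is assigned to one collector $n$ and buys an amount $z_{ml}$ of owner $m$'s data. The constraints become

$$z_{ml}\le y_{mn}\le x_{mn}\le C_m .$$

The other assumptions of Section II are unchanged. The users no longer face common prices, and this has a cost.

***Theorem 3:*** Let $d=\max\{M,N\}$ and $D=M(N+L)$.

(a) For $0<\varepsilon<1/2$, a deterministic auction comes within $\varepsilon$ of the optimal welfare, with the properties in Proposition 1, in
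$$O\big(\min\{D,\ d^{3/4}D^{1/2}\}\log^4(MNL/\varepsilon)\big)$$
rounds.

(b) If $N=1$, $L\ge3$, $M$ exceeds an absolute constant and $\varepsilon\le M^{-5}$, then every deterministic auction needs $\Omega\big(M\min\{L,\sqrt M\}/\log M\big)$ rounds.

*Proof:* (a) Each agent has at most $d$ quantities, and there are at most $2D$ quantities in total. Group the agents into $O(D/d)$ blocks with at most $2d$ prices each, and repeat Section IV-B. Restoring feasibility now costs the users at most $L$ times the total violation, which the range $[0,L]$ of the multipliers covers.

(b) Take $h=4\lfloor M/16\rfloor$, $J=1$ and $S=\min\{L-2,\lfloor1/(16\tau)\rfloor\}$. Then (4) holds, and $L'=S+2\le\sqrt M$. Identify the $L'$ network agents with users, and give any other user zero gain.

Every good outside the $w$-parts has exactly two holders, and there are at most $26S^2R^2\le h$ such goods. Give each of them its own owner $m$. Represent the two holders' quantities by $g(z_{ml})$ and $-g(z_{ml})$, each evaluated at that holder's own purchase, with $g$ and $\varsigma$ as in Section V-B. Use $h$ further owners for the $w$-coordinates, common to all workers, with quantities $g(z_{ml})$.

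Let $g_l$ be the resulting vector of user $l$. Set $V_1=0$ and $C_m=1$. Up to normalizing constants, put

$$W_l=\frac1{4L'}\sum_mz_{ml}-\frac\varsigma{L'}\,c_l(g_l),\qquad U_m(x)=\frac x4+\frac{\varsigma hS}{L'}\,|g(x)| ,$$

where the last term is present only for the $h$ owners of the $w$-coordinates. These functions satisfy the assumptions of Section II.

Raising each $z_{ml}$ to $y_{m1}$ and lowering $x_{m1}$ to $y_{m1}$ can only increase welfare. After this change, welfare equals a constant plus $(\varsigma/L')\mathcal W$. The vector $g^\circ$ is attainable, since it is balanced and hence zero on the $w$-parts. Bids are simulated as in Section V-B.

By Lemma 4, an auction with at most $Sh/4-1$ rounds misses the optimum by at least $\varsigma/(4L')>M^{-5}$. ∎

Consider one collector and $3\le L\le\sqrt M$ users, at accuracy $\varepsilon=M^{-5}$. Non-exclusive data then need $\tilde\Theta(ML)$ rounds. Exclusive data need only $\tilde O(M)$, by Theorem 1(a).

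## VII. Conclusion

For deterministic auctions with price-taking agents, and at inverse-polynomial accuracy $\varepsilon\le d^{-5}$, the exclusive data market of [1] takes $\min\{kd,d^{5/4}k^{1/2}\}$ rounds up to logarithmic factors, for $k\ge3$. Simultaneous bidding beats one round per price only when the smaller side of the market exceeds the square root of the larger. Non-exclusive data can be polynomially slower to price.

Three questions remain open. Our adversary reacts to the queries, so the lower bounds do not cover randomized auctions. Our auction uses the reported value of each bundle, and we do not know whether bundles alone allow the same speed. Finally, the two bounds for non-exclusive data with one collector do not meet when $L$ is much larger than $\sqrt M$.
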